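\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{coll}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\title{Differentially Private Federated Learning with Arbitrary Local Updates:\\ The Limits of Gaussian Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning with user-level differential privacy usually sums norm-bounded local updates and adds Gaussian noise. Many methods try to recover the lost accuracy by redesigning the local update. We bound what any such redesign can achieve. Consider $N$ users with i.i.d.\ local datasets, a constant privacy budget and a noise multiplier of at least one. We show that the whole training transcript can be reproduced, up to any constant error in total variation, from one locally private bit from each of $O(N^2\log|\Theta|)$ users. Here $\Theta$ is a known finite class containing the data distribution. The exponent $2$ is optimal, and the bound does not depend on the local computation, the model size, the number of rounds or the reuse of users. For arbitrary distributions on a finite universe $\X$, it suffices to ask $O(N^2\log|\X|)$ statistical queries of tolerance $\Omega(1/N)$. These simulations need not be computationally efficient. As an application, we find the exact exponent of the number of users needed to locate a sufficiently sparse Gaussian mean. One round of local update sparsification attains this exponent.
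\end{abstract}

\section{Introduction}

Federated learning (FL) trains a shared model on data that stays with its owners. The standard way to add user-level differential privacy (DP) is DP-FedAvg \cite{mcmahan}. Each user trains locally and clips the update, and the server learns the sum of the updates plus Gaussian noise. With one record per user and one local step, this is DP-SGD \cite{abadi}.

Clipping and noise cost accuracy. Cheng, Wang, Zhang and Cheng \cite{cheng} proposed to keep the aggregation step and change what is fed into it. They regularize local training so that updates are short, and apply \emph{Local Update Sparsification} (LUS) before clipping. Normalized updates \cite{das} and sharpness-aware local training \cite{shi} follow the same plan. This raises two questions. How far can a better local update go? And is sparsification ever the best thing to do?

The first question lies between two understood cases. If each user's message is private on its own, as in sequential local DP, then only tasks that can be solved by statistical queries are feasible. A trusted curator can do exponentially better, for example by learning parities \cite{klnrs}. Gaussian aggregation adds noise at the curator's scale. The noise on an average can be of order $1/N$, far below the sampling error $1/\sqrt N$. The server therefore sees features of the particular sample, and it can return to the same users as often as it likes to exploit them. In the related shuffle model, a second round with the same users already gives the full power of a curator, assuming an honest majority \cite{bhns}.

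We show that nothing like this happens for Gaussian aggregation. Our results concern i.i.d.\ users and a noise multiplier of at least one. In the following summary, the privacy budget and the simulation error are constants.
\begin{itemize}
\item We prove that a protocol with $N$ users can tell a distribution $P$ from a reference $P_0$ only if one random $\pm1$ query, chosen without knowledge of $P$, has root-mean-square gap $\Omega(1/N)$ between them (Theorem~\ref{thm:main}). Local updates and the number of rounds are unrestricted.

\item We deduce that every such protocol can be simulated by $O(N^2\log|\Theta|)$ locally private users on a finite class $\Theta$ of distributions, and by statistical queries on a finite universe (Theorem~\ref{thm:sim}). Conversely, $N$ users can imitate $\tilde\Omega(N^2)$ locally private users drawn from among them (Theorem~\ref{thm:conv}). For data of polynomial description length, Gaussian aggregation and sequential local DP thus solve the same tasks with polynomially many users. We do not bound running time.

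\item We determine the best local update for locating a sufficiently sparse Gaussian mean in dimension $d$ with entries $\sqrt{2\beta\ln d}$ (Theorem~\ref{thm:lus}). The number of users needed is $d^{1/2-\beta+o(1)}$ for $0<\beta\le1/4$, and $d^{(1-\sqrt\beta)^2+o(1)}$ for $1/4<\beta<1$. One round of LUS attains both bounds.
\end{itemize}

\section{Related Work}

Minimax lower bounds for user-level DP, such as \cite{lowy}, hold for a trusted curator as well. They cannot show what is lost by committing to noisy sums. Other lower bounds require each client's messages to be private on their own \cite{djw,auddy}, or count calls to a gradient oracle \cite{menart}. We let each user compute anything and charge only for the norm of what is sent.

The closest work is by Cheu and Ullman \cite{cheu}. They use a hybrid argument over users to prove lower bounds for pan-private and robust shuffle protocols, including bounds for parity and selection that are square roots of the local ones. Our Corollary~\ref{cor:prior} has the same form and uses the same measure of hardness. Their argument needs each user to take part once, and by \cite{bhns} the bounds fail for general shuffle protocols that reuse users. Reuse is the normal situation in DP-FedAvg and DP-SGD, and handling it is our main technical contribution.

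Kasiviswanathan et al.\ \cite{klnrs} related local DP to the statistical queries of Kearns \cite{kearns}. Abbe and Sandon \cite{as} and Abbe et al.\ \cite{akmss} studied when gradient descent is limited in the same way. With batch size $N$, their limitations need gradient errors above $1/\sqrt N$, while errors well below $1/N$ allow any sample-based algorithm to be emulated. Privacy noise can fall between these scales. To our knowledge, no earlier result limits Gaussian aggregation with reused users to statistical queries in that range.

Ghazi et al.\ \cite{ghazi} study private optimization when every individual gradient is sparse. In our application the individual updates are dense and only their mean is sparse. Kent, Berrett and Yu \cite{kent} show that having enough records per user changes the difficulty of sparse estimation under local DP. Our exponent is a reparametrization of the detection boundary of Ingster \cite{ingster} and Donoho and Jin \cite{dj}, and we use the truncated second moment method from that literature.

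We borrow several other tools: forward and reverse hypercontractivity \cite{nelson,borell}, the Gaussian rounding behind the little Grothendieck inequality \cite{nesterov}, the iterative correction of a proxy distribution \cite{hr,feldman}, the chain-rule bound for Bayes mixtures \cite{yb}, and the rejection sampler of \cite{klnrs}.

\section{Preliminary}

An element $x\in\X$ is the entire local dataset of one user. All spaces are standard Borel and all maps are measurable. For a signed measure $\nu$ on $\X$, we write $\nu f=\int f\,d\nu$. The letters $c,C$ denote positive absolute constants whose values may change.

\subsection{Federated Learning with Gaussian Aggregation}

Alg.~\ref{alg} is DP-FedAvg with the local and server computations left open. Updates are scaled so that the noise has unit variance. The server has a random seed $\omega$, and user $i$ has a private seed $r_i$. Seeds, data, sampling coins and noise are independent. The message dimension $D$ is arbitrary and need not be the model dimension. The trained model is any function of the transcript.

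\begin{algorithm}[ht]
\caption{Gaussian aggregation protocol}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE From the history $(\omega,Y^1,\dots,Y^{t-1})$, the server chooses for each user $i\le N$ a probability $p_i^t\in[0,1]$ and a local update map $\phi_i^t(x,r)\in\R^D$;
\STATE User $i$ secretly draws $b_i^t\sim\mathrm{Bernoulli}(p_i^t)$;
\STATE The server receives $Y^t=\sum_{i=1}^N b_i^t\,\phi_i^t(x_i,r_i)+\xi^t$, where $\xi^t\sim\mathcal N(0,I_D)$;
\ENDFOR
\STATE \textbf{return} the transcript $(\omega,Y)$, where $Y=(Y^1,\dots,Y^T)$
\end{algorithmic}
\end{algorithm}

\begin{definition}[Budget]
A protocol has budget $\mu>0$ if, for every history and all $i,x,r$,
\begin{equation}\label{eq:budget}
\max_t\|\phi_i^t(x,r)\|\le1
\qquad\text{and}\qquad
\sum_{t=1}^T(p_i^t)^2\,\|\phi_i^t(x,r)\|^2\le\mu^2 .
\end{equation}
\end{definition}

For DP-FedAvg with clipping threshold $S$, noise multiplier $\sigma$ and sampling rate $p$, the map $\phi$ is the clipped update divided by $\sigma S$. Then \eqref{eq:budget} holds whenever $\sigma\ge1$, with $\mu=p\sqrt T/\sigma$. The usual calibration for $(\epsilon,\delta)$-DP sets this quantity to $O(\epsilon/\sqrt{\log(1/\delta)})$ \cite{abadi,cheng}. With $p=1$ the protocol is $\mu$-Gaussian DP with respect to removing one user's contribution \cite{drs}.

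Under secret sampling, we let the server divide by the expected cohort size, as in \cite{mcmahan}. Updates may not depend on a user's own past sampling coins. A server that uses the realized cohort is covered by drawing the cohort from $\omega$ and taking $p_i^t\in\{0,1\}$, and the budget then counts each participation in full. In that case users may keep arbitrary state, because their state is a function of $x$, $r$ and the history. This includes error feedback, tree aggregation \cite{ftrl} and individual accounting \cite{fz}, whenever they satisfy \eqref{eq:budget}.

\begin{assum}[Independent users]\label{a:iid}
The datasets $x_1,\dots,x_N$ are i.i.d.\ from a distribution $P$ on $\X$.
\end{assum}

This allows heterogeneous users, since $P$ may first draw a user type and then draw records of that type. We write $\A(P)$ for the law of the transcript of protocol $\A$.

\subsection{Local Differential Privacy (LDP) and Statistical Queries}

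\begin{definition}[Sequential LDP]
A randomizer $R$ is $\epsilon$-private if $\Pr[R(x)\in B]\le e^\epsilon\Pr[R(x')\in B]$ for all $x,x',B$. A sequential $\epsilon$-LDP protocol visits each user once and applies an $\epsilon$-private randomizer, which may depend on earlier answers.
\end{definition}

Randomized response to a query $q:\X\to\{\pm1\}$ returns a sign with mean $\kappa q(x)$, where $\kappa=\tanh(\epsilon/2)$. It is $\epsilon$-private.

\begin{definition}[Statistical query]
A statistical query $q:\X\to[-1,1]$ of tolerance $\tau$ is answered by an arbitrary number within $\tau$ of $Pq$.
\end{definition}

\section{Methodology}

Fix two distributions $P$ and $P_0$, and let $\nu=P-P_0$. We want to show that $\A(P)$ is close to $\A(P_0)$ when the queries asked under $P_0$ have nearly the same means under $P$. Two natural arguments fail.

The first replaces each sum of updates by its expectation. Even for fixed maps and full participation, the total squared error is
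\[
\E\sum_t\Big\|\sum_i\big(\phi_i^t-\E\phi_i^t\big)\Big\|^2 ,
\]
which can be as large as $N\mu^2$. The noise hides this only if $\mu\ll1/\sqrt N$.

The second moves the users from $P_0$ to $P$ one at a time. The effect of one move is a function of the maps $\phi$ and the noise $\xi$. But the transcript and the noise together reveal the exact sums of the other users' updates. This function may therefore depend on $P$ even when the transcript alone does not.

We repair the second argument with two techniques, \emph{transcript replication} and \emph{noise reflection}. Together they bound the effect of every user by a quantity that can be computed without knowing the noise.

\subsection{Transcript Replication}

For the analysis only, we release every sum a second time with fresh noise:
\[
Y'^{\,t}=\sum_i b_i^t\,\phi_i^t(x_i,r_i)+\xi'^{\,t}.
\]
The protocol never sees $Y'$. We call $(\omega,Y,Y')$ the \emph{extended transcript}. It determines the difference $Y-Y'=\xi-\xi'$.

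Given a transcript, freeze the probabilities and maps that it determines. For $v>0$ and $u=(u^1,\dots,u^T)\in\R^{TD}$, define
\begin{equation}\label{eq:W}
W_{i,v}(u;x)=\E_r\prod_{t=1}^T\Big(1-p_i^t+p_i^t\exp\big(\langle u^t,\phi_i^t(x,r)\rangle-\tfrac v2\|\phi_i^t(x,r)\|^2\big)\Big),
\end{equation}
where $r$ is an independent copy of $r_i$. Let $Z$ be an independent standard Gaussian vector in $\R^{TD}$. Integrating factor by factor gives
\begin{equation}\label{eq:heat}
\E_Z\,W_{i,18}(u+4Z;x)=W_{i,2}(u;x).
\end{equation}
Define
\begin{equation}\label{eq:H}
F_i(x)=W_{i,18}(Y-Y'+4Z;x),\qquad
H_i^2=\E_Z(\nu F_i)^2,\qquad
H^2=\frac1N\sum_{i=1}^NH_i^2 .
\end{equation}
The score $H\ge0$ is a function of the extended transcript.

\begin{lemma}[Effect of one user]\label{lem:one}
Let the protocol have budget $\mu$, and fix $i$ and $x$. Write $\E_{-i}$ for a run in which user $i$ always sends zero.
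\begin{enumerate}
\item[(a)] Condition on $\omega$ and on the data and randomness of the other users. The law of $(Y,Y')$ when user $i$ holds $x$ has density $W_{i,2}(\xi+\xi';x)$ with respect to that run. Here $\xi$ and $\xi'$ denote $Y$ and $Y'$ minus the other users' contributions.
\item[(b)] $\E_{-i}\big[W_{i,2}(\xi+\xi';x)^{-2}\big]\le e^{C\mu^2}$.
\item[(c)] In a run with all users, $\E(F_i(x)-1)^2\le e^{C\mu^2}-1$.
\end{enumerate}
\end{lemma}

\subsection{Noise Reflection}

By Lemma~\ref{lem:one}(a), the effect of a user depends on $\xi+\xi'$, whereas the score depends on $\xi-\xi'$. The replica's noise $\xi'$ has no influence on the protocol. Given everything else, it is therefore standard Gaussian, however adaptive the protocol is. It remains to compare a function at a Gaussian point with a related function at the opposite point. Let
\[
UG(z)=\E_Z\,G\big((z+4Z)/\sqrt{17}\big).
\]

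\begin{lemma}[Reflection]\label{lem:refl}
Let $z$ be a standard Gaussian vector in any finite dimension, and let $G$ satisfy $0<\E\,G(z)^2<\infty$. Then
\[
\E\left[\frac{\big(UG(z)\big)^4}{\big(U(G^2)(-z)\big)^2}\right]\le1 .
\]
\end{lemma}

The lemma is scale invariant, so it applies even when the score is exponentially small. It lets us move all users from $P_0$ to $P$ inside one fixed set of extended transcripts.

\begin{lemma}[Transcripts with a small score]\label{lem:small}
Let the protocol have budget $\mu$. Let $Q_1$ and $Q_0$ be the laws of the extended transcript for i.i.d.\ users from $P$ and $P_0$. For every $h>0$ and every event $B\subseteq\{H\le h\}$,
\[
|Q_1(B)-Q_0(B)|\le e^{C\mu^2}Nh .
\]
\end{lemma}

We then need to bound the probability of a large score only once, under $P_0$. There the functions $F_i$ carry no information about $P$. All proofs are given in the Appendix.

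\section{Theoretical Results}

Throughout this section,
\[
n=C_0\,N^2\mu^2e^{C_0\mu^2},
\]
where $C_0$ is a large absolute constant that we have not optimized. Thus $n=\Theta(N^2\mu^2)$ for $\mu\le1$.

\subsection{Distinguishability Analysis}

\begin{theorem}[One query controls the transcript]\label{thm:main}
Let $\A$ be a protocol with $N$ users and budget $\mu$, under Assumption~\ref{a:iid}. For every distribution $P_0$ there is a distribution $\mathcal Q(P_0)$ over functions $q:\X\to\{\pm1\}$ such that, for every distribution $P$,
\[
\TV\big(\A(P),\A(P_0)\big)^3\le n\cdot\E_{q\sim\mathcal Q(P_0)}\,(Pq-P_0q)^2 .
\]
\end{theorem}

The distribution $\mathcal Q(P_0)$ does not depend on $P$, and $n$ does not depend on $T$, $D$ or $\X$. Averaging over $P$ and applying Jensen's inequality gives a general lower bound.

\begin{coll}[Lower bound from a prior]\label{cor:prior}
Let $P_\theta$ be a random distribution, and let $\tau^2=\sup_{q:\X\to[-1,1]}\E_\theta(P_\theta q-P_0q)^2$. In the setting of Theorem~\ref{thm:main},
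\[
\E_\theta\,\TV\big(\A(P_\theta),\A(P_0)\big)\le(n\tau^2)^{1/3}.
\]
\end{coll}

For example, let each user hold $m\le d$ uniform points $u_l\in\{0,1\}^d$ with labels $y_l=(-1)^{\langle\theta,u_l\rangle}$. Let $P_0$ have random labels. The density of $P_\theta$ with respect to $P_0$ is $\prod_l\big(1+y_l(-1)^{\langle\theta,u_l\rangle}\big)$. After subtracting $1$, these $2^d$ densities are orthogonal and have squared norm $2^m-1$. Bessel's inequality gives $\tau^2\le2^{m-d}$ for uniform $\theta$. So for $\mu\le1$, finding $\theta$ with probability $2/3$ takes $\Omega(2^{(d-m)/2}/\mu)$ users, whatever model is trained. A trusted curator needs only $O(d/\epsilon)$ users \cite{klnrs}.

\subsection{Simulation Analysis}

\begin{theorem}[Simulation]\label{thm:sim}
Let $\A$ be a protocol with $N$ users and budget $\mu$, under Assumption~\ref{a:iid}. Let $\gamma\in(0,1)$, $\epsilon>0$ and $\kappa=\tanh(\epsilon/2)$. In each case below, one can generate a transcript whose law is within total variation $\gamma$ of $\A(P)$.
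\begin{enumerate}
\item[(a)] If $P$ lies in a known finite class $\Theta$, a sequential $\epsilon$-LDP protocol can do so with one bit from each of $\lceil 2n\ln|\Theta|/(\kappa^2\gamma^3)\rceil$ users drawn from $P$.
\item[(b)] If $\X$ is finite and $P$ is arbitrary, the same holds with $\lceil 8n^2\ln|\X|/(\kappa^2\gamma^6)\rceil$ users.
\item[(c)] If $\X$ is finite and $P$ is arbitrary, $\lceil4n\ln|\X|/\gamma^3\rceil$ statistical queries of tolerance $\sqrt{\gamma^3/(2n)}$ suffice.
\end{enumerate}
\end{theorem}

Part (a) says that, compared with local DP, Gaussian aggregation can save at most a square root in the number of users, up to the factor $\log|\Theta|$. Section~\ref{sec:lus} shows that this saving occurs. It is also available in general when the target is the empirical distribution of the users.

\begin{theorem}[Converse]\label{thm:conv}
Let $\mathcal L$ be a sequential $1$-LDP protocol with $K$ users, and let $\gamma\in(0,1/2]$ and $\mu\in(0,1]$. Suppose that $N\ge C\sqrt K\ln(K/\gamma)/\mu$. Then there is a protocol with $N$ users, full participation and budget $\mu$ with the following property. On every input $(x_1,\dots,x_N)$, its output is within total variation $\gamma$ of the output of $\mathcal L$ on $K$ draws with replacement from that input.
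\end{theorem}

If also $N\ge K^2/\gamma$, the $K$ draws hit distinct users except with probability $\gamma$. Under Assumption~\ref{a:iid}, distinct users are i.i.d.\ from $P$. Combining this with Theorem~\ref{thm:sim}(b) gives a characterization.

\begin{coll}[What can be learned]
Consider a family of tasks on i.i.d.\ users, indexed by $d$, with $\log|\X|$ polynomial in $d$. Up to an arbitrarily small constant loss in success probability, it can be solved with polynomially many users by Gaussian aggregation with budget $1$ if and only if it can be solved with polynomially many users under sequential $1$-LDP.
\end{coll}

\section{Results for Local Update Sparsification}\label{sec:lus}

\paragraph{Setting.}
User $i$ holds $z_i\sim\mathcal N(a\mathbf 1_V,I_d)$ and has loss $f_i(\mathbf w)=\frac12\|\mathbf w-z_i\|^2$. The set $V\subseteq[d]$ of relevant coordinates is unknown and has size $k$. The server must output a set $\hat V$ of size $k$. If $z_i$ is the standardized mean of $m$ Gaussian records with effect size $\alpha$, then $a=\alpha\sqrt m$. We write $a=\sqrt{2\beta\ln d}$, so that $\beta$ is proportional to the amount of local data. Let
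\[
\psi(\beta)=\begin{cases}\frac12-\beta,&0<\beta\le\frac14,\\[2pt](1-\sqrt\beta)^2,&\frac14<\beta<1.\end{cases}
\]

One local step from $\mathbf w=0$ with rate $\eta\in(0,1)$ gives the update $\Delta=\eta z_i$. LUS ranks coordinate $j$ by $|\partial_jf_i(\Delta)\,\Delta_j|$, which equals $\eta(1-\eta)z_{ij}^2$. Treating the model as one layer, LUS therefore keeps the $s$ coordinates of largest magnitude.

\begin{theorem}[Optimality of sparsification]\label{thm:lus}
Fix $\beta\in(0,1)$ and $\mu\in(0,1]$. Let $1\le k\le d^{\psi(\beta)}$, and let $d\to\infty$.
\begin{enumerate}
\item[(a)] Every protocol with budget $\mu$ that achieves $\E|\hat V\cap V|\ge k/2$ for all $V$ has $N\ge c\,d^{\psi(\beta)}/\mu$ for large $d$.
\item[(b)] With $N=d^{\psi(\beta)+o(1)}$ users, one round with full participation and budget $\mu$ gives $\hat V=V$ with probability $1-o(1)$. Each user takes one local step, applies LUS with $s=\lceil8d^{\max(1-4\beta,0)}\rceil$, and clips at $S=4\eta\sqrt{s\ln d}$. The server returns the $k$ largest coordinates of the noisy sum.
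\item[(c)] Every sequential $1$-LDP protocol with the guarantee in (a) has at least $c\,d^{2\psi(\beta)}$ users for large $d$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
Local signal & Users necessary and sufficient & Coordinates kept by LUS\\
\midrule
$0<\beta\le1/4$ & $d^{1/2-\beta+o(1)}$ & $\lceil 8d^{1-4\beta}\rceil$\\
$1/4<\beta<1$ & $d^{(1-\sqrt\beta)^2+o(1)}$ & $8$\\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{thm:lus} for a fixed budget and $k\le d^{\psi(\beta)}$.}
\end{table}

\paragraph{Optimality of LUS.}
On this task, no regularizer, message format or number of rounds improves the exponent attained by LUS. For $\beta<1/4$, a given user almost always discards a given relevant coordinate. Sparsification is still optimal, because it shortens the update by more than it weakens the signal.

\paragraph{Tightness of the simulation.}
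For $k=1$ the class has $|\Theta|=d$. Parts (b) and (c) then show that $N^2$ in Theorem~\ref{thm:sim}(a) cannot be replaced by any smaller power of $N$.

\section{Conclusion}

For i.i.d.\ users and a constant budget, redesigning the local update cannot take Gaussian aggregation beyond statistical queries. Within that limit the choice of update matters, and sparsification attains the optimal exponent for locating a sparse mean.

Our bounds grow exponentially in $\mu^2$, so they say little about weak privacy. The simulations are not computationally efficient. We also do not know whether the factor $\log|\Theta|$ can be removed, or whether the $N^4$ in Theorem~\ref{thm:sim}(b) can be reduced to $N^2$.

\appendix
\section{Proofs for the Methodology}

\subsection{Proof of Lemma~\ref{lem:one}}

(a) Generate the sampling coins by comparing independent uniform variables with $p_j^t$. The other users' uniforms are part of the conditioning. Fix also the seed $r$ of user $i$, and abbreviate $p=p_i^t$ and $\phi=\phi_i^t(x,r)$.

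The past determines $p$, $\phi$ and the other users' contribution in round $t$. If user $i$ sends zero, then $(\xi^t,\xi'^{\,t})$ is standard Gaussian given the past. If user $i$ holds $x$, this pair is shifted by $(\phi,\phi)$ with probability $p$. The ratio of the conditional densities is
\[
1-p+p\exp\big(\langle\xi^t+\xi'^{\,t},\phi\rangle-\|\phi\|^2\big).
\]
Multiply over $t$ and average over $r$.

(b) and (c) Fix the value of $r$ in \eqref{eq:W}. In (b), take $v=2$ and $u^t=\xi^t+\xi'^{\,t}$. In (c), take $v=18$ and $u^t=\xi^t-\xi'^{\,t}+4Z^t$. In both cases $u^t\sim\mathcal N(0,vI)$ is independent of the past. Given the past, the $t$-th factor of \eqref{eq:W} is therefore $y_t=1-p+pL$, where $\ln L\sim\mathcal N(-\alpha/2,\alpha)$ and $\alpha=v\|\phi\|^2\le18$. Conditionally on the past,
\[
\E y_t=1,\qquad \E y_t^2=1+p^2(e^\alpha-1)\le\exp(Cp^2\|\phi\|^2).
\]
For the negative moment, use the identity
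\[
y^{-2}=1-2(y-1)+(y-1)^2\big(2y^{-1}+y^{-2}\big)
\]
and the bound $y_t\ge\min(1,L)$. They give
\[
\E y_t^{-2}\le1+3p^2\,\E\big[(L-1)^2+(L^{-1}-1)^2\big]
=1+3p^2(e^{3\alpha}-e^\alpha)\le\exp(Cp^2\|\phi\|^2).
\]
So for $j=\pm2$, the partial products of $y_t^j\exp(-C(p_i^t)^2\|\phi_i^t\|^2)$ form a supermartingale. By \eqref{eq:budget}, $\E\prod_ty_t^j\le e^{C\mu^2}$. Since $y\mapsto y^j$ is convex, the same bound holds after averaging the product over $r$. This proves (b). Part (c) follows because $\E F_i(x)=1$. \qed

\subsection{Proof of Lemma~\ref{lem:refl}}

Let $U_\rho G(z)=\E\,G(\rho z+\sqrt{1-\rho^2}Z)$, so that $U=U_\rho$ with $\rho^2=1/17$. Write $\|G\|_p=(\E|G(z)|^p)^{1/p}$ for every real $p\ne0$. We use two published inequalities.
\begin{itemize}
\item Nelson \cite{nelson}: if $1<p\le p'$ and $\rho^2\le\frac{p-1}{p'-1}$, then $\|U_\rho G\|_{p'}\le\|G\|_p$.
\item Borell \cite{borell}: if $F\ge0$, $p'\le p<1$ and $\rho^2\le\frac{1-p}{1-p'}$, then $\|U_\rho F\|_{p'}\ge\|F\|_p$.
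\end{itemize}
Apply the first with $(p,p')=(24/17,8)$, and the second with $F=G^2$ and $(p,p')=(12/17,-4)$. This gives
\[
\|UG\|_8\le\|G\|_{24/17},\qquad
\|U(G^2)\|_{-4}\ge\|G^2\|_{12/17}=\|G\|_{24/17}^2 .
\]
The vector $-z$ is also standard Gaussian. By Cauchy--Schwarz, the expectation in the lemma is at most $\|UG\|_8^4\,\|U(G^2)\|_{-4}^{-2}\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:small}}

For $\lambda\in[0,1]$, let $P_\lambda=P_0+\lambda\nu$. Let $\E_\lambda$ refer to a run with i.i.d.\ users from $P_\lambda$, and let $Q_\lambda$ be the law of its extended transcript. In $\E_{-i}$, the users other than $i$ are also drawn from $P_\lambda$.

Let $\xi_{(i)}$ and $\xi'_{(i)}$ be $Y$ and $Y'$ minus the contributions of the users other than $i$. Put
\[
g_i=\nu\,W_{i,2}(\xi_{(i)}+\xi'_{(i)};\cdot),\qquad
w_i=P_\lambda\,W_{i,2}(\xi_{(i)}+\xi'_{(i)};\cdot)>0 .
\]
Consider the joint law of the extended transcript and the other users' data and randomness. By Lemma~\ref{lem:one}(a), $w_i$ is its density in the full run with respect to the run without user $i$.

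\emph{Step 1: the derivative.}
The probability of $B$ is multilinear in the $N$ users' distributions. Hence, by Lemma~\ref{lem:one}(a),
\begin{equation}\label{eq:der}
\frac{d}{d\lambda}Q_\lambda(B)=\sum_i\E_{-i}[g_i\mathbf 1_B]
=\E_\lambda\Big[\mathbf 1_B\sum_i\frac{g_i}{w_i}\Big].
\end{equation}

\emph{Step 2: reflection.}
In the run without user $i$, condition on $\omega$, on the other users' data and randomness, and on $\xi_{(i)}$. This fixes $Y$, and so it fixes all the maps and probabilities. The vector $z=\xi'_{(i)}$ is still standard Gaussian. Define
\[
G(y)=\nu\,W_{i,18}\big(\xi_{(i)}+\sqrt{17}\,y;\cdot\big).
\]
This function is square integrable because the maps are bounded. By \eqref{eq:heat}, $g_i=UG(z)$. Since $Y-Y'=\xi_{(i)}-z$, definition \eqref{eq:H} gives $H_i^2=U(G^2)(-z)$.

If $G=0$ almost everywhere, then $g_i=H_i=0$, and we set $g_i/H_i=0$. Otherwise $H_i>0$ and Lemma~\ref{lem:refl} applies. Removing the conditioning, we get $\E_{-i}(g_i/H_i)^4\le1$.

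Put $R_i=|g_i/H_i|/w_i$. Change measure, and apply Cauchy--Schwarz, Jensen's inequality and Lemma~\ref{lem:one}(b):
\[
\E_\lambda R_i^2=\E_{-i}\big[(g_i/H_i)^2w_i^{-1}\big]
\le\big(\E_{-i}(g_i/H_i)^4\big)^{1/2}\big(\E_{-i}w_i^{-2}\big)^{1/2}\le e^{C\mu^2}.
\]

\emph{Step 3: summing over users.}
On $B$ we have $\sum_iH_i^2\le Nh^2$, and so
\[
\sum_i\frac{|g_i|}{w_i}=\sum_iH_iR_i\le\sqrt N\,h\Big(\sum_iR_i^2\Big)^{1/2}.
\]
Thus \eqref{eq:der} is at most $e^{C\mu^2}Nh$ in absolute value. Integrate over $\lambda\in[0,1]$. \qed

\section{Proofs of the Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\Gamma=\E_0H^2$, and let $M=e^{C\mu^2}N$ be the factor in Lemma~\ref{lem:small}. For any event $B$, that lemma and Markov's inequality give
\[
Q_0(B)\le Q_0(B\cap\{H\le h\})+\Gamma/h^2\le Q_1(B)+Mh+\Gamma/h^2 .
\]
Take $h=(\Gamma/M)^{1/3}$, or let $h\to0$ if $\Gamma=0$. Dropping $Y'$ cannot increase total variation, so
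\begin{equation}\label{eq:tv}
\TV\big(\A(P),\A(P_0)\big)^3\le8M^2\Gamma .
\end{equation}

It remains to express $\Gamma$ through $\pm1$ queries. Consider the probability space of a run under $P_0$, the vector $Z$ and a uniform index $I\in[N]$. View $\Psi(x)=F_I(x)-1$ as an element of $L^2$ of this space. The map $\Psi$ does not depend on $P$. Since $\nu$ has total mass zero, $\Gamma=\|\nu\Psi\|^2$. By Lemma~\ref{lem:one}(c), $\|\Psi(x)\|^2\le\chi:=e^{C\mu^2}-1$ for every $x$.

Append one coordinate to obtain the unit vectors
\[
e(x)=\Big(\Psi(x)/\sqrt\chi,\ \sqrt{1-\|\Psi(x)\|^2/\chi}\Big).
\]
Let $q(x)$ be the sign of a centered Gaussian process with covariance $K(x,x')=\langle e(x),e(x')\rangle$. A jointly measurable version exists because the Hilbert space is separable. Let $\mathcal Q(P_0)$ be the law of $q$.

We have $\E\,q(x)q(x')=\frac2\pi\arcsin K(x,x')$. The power series of $\arcsin y-y$ has nonnegative coefficients and converges uniformly on $[-1,1]$. Every pointwise power of $K$ is a positive semidefinite kernel. Therefore
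\[
\E(\nu q)^2\ge\frac2\pi\iint K\,d\nu\,d\nu=\frac2\pi\|\nu e\|^2\ge\frac{2\Gamma}{\pi\chi}.
\]
Combine this with \eqref{eq:tv} and $\chi\le C\mu^2e^{C\mu^2}$. \qed

\subsection{Proof of Theorem~\ref{thm:sim}}

If $\Theta$ or $\X$ has one element, then $P$ is known and there is nothing to prove. Otherwise let $K$ be the stated number of users or queries.

The simulator maintains proxy distributions $P_1,\dots,P_K$. In step $j$ it draws $q_j\sim\mathcal Q(P_j)$, obtains an answer about $q_j$, and updates the proxy. At the end it picks $J\in[K]$ uniformly and runs $\A$ on $N$ synthetic users drawn from $P_J$. Put $\Delta_j=Pq_j-P_jq_j$. By convexity of total variation, Theorem~\ref{thm:main} and Jensen's inequality, the error is at most
\[
\E\,\TV\big(\A(P),\A(P_J)\big)\le\Big(\frac nK\sum_{j=1}^K\E\Delta_j^2\Big)^{1/3}.
\]
It suffices to show that $\frac1K\sum_j\E\Delta_j^2\le\gamma^3/n$.

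(a) A fresh user answers $q_j$ by randomized response, giving a sign $y_j$. Let $P_j$ be the posterior mean of the unknown distribution, under the uniform prior on $\Theta$ and given the earlier queries and answers. The true conditional mean of $y_j$ is $\kappa Pq_j$. Under the Bayes mixture it is $\kappa P_jq_j$.

The true law of all queries and answers is at most $|\Theta|$ times the mixture law, so their KL divergence is at most $\ln|\Theta|$. The chain rule and Pinsker's inequality give
\[
\frac{\kappa^2}2\sum_j\E\Delta_j^2\le\ln|\Theta|,
\]
which proves (a).

(b) and (c) Let $P_1$ be uniform on $\X$, and set $P_{j+1}(x)\propto P_j(x)\exp(\eta c_jq_j(x))$ for numbers $\eta$ and $c_j$ chosen below. Hoeffding's lemma gives
\[
\KL(P\|P_{j+1})-\KL(P\|P_j)=-\eta c_jPq_j+\ln P_je^{\eta c_jq_j}\le-\eta c_j\Delta_j+\eta^2c_j^2/2 .
\]
Summing over $j$,
\begin{equation}\label{eq:mw}
\sum_j\big(\eta c_j\Delta_j-\eta^2c_j^2/2\big)\le\ln|\X| .
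\end{equation}

For (b), obtain $y_j$ as in (a) and put $c_j=y_j/\kappa-P_jq_j$. Then $|c_j|\le2/\kappa$, and $c_j$ has mean $\Delta_j$ given $q_j$ and the past. With $\eta=\kappa\sqrt{\ln|\X|/(2K)}$, inequality \eqref{eq:mw} yields
\[
\frac1K\sum_j\E\Delta_j^2\le\frac1\kappa\sqrt{\frac{8\ln|\X|}K}\le\frac{\gamma^3}n .
\]

For (c), let $c_j$ be the oracle's answer minus $P_jq_j$, and take $\eta=1$. If $\tau$ is the tolerance, then
\[
2c_j\Delta_j-c_j^2=\Delta_j^2-(c_j-\Delta_j)^2\ge\Delta_j^2-\tau^2 .
\]
Hence $\frac1K\sum_j\Delta_j^2\le\tau^2+2\ln|\X|/K\le\gamma^3/n$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

Let $R$ be the next randomizer of $\mathcal L$. Fix any $x_0\in\X$, and let $\rho_x(y)\in[1/e,e]$ be the density of $R(x)$ with respect to $R(x_0)$. An \emph{ideal trial} draws $y$ from $R(x_0)$ and accepts it with probability
\[
v(y)=\frac1{4N}\sum_i\rho_{x_i}(y)\in[0.09,0.68].
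\]
A trial accepts with overall probability $1/4$. An accepted $y$ has the law of $R$ applied to a uniformly random user. Repeating trials until acceptance therefore simulates $\mathcal L$ exactly. By a Chernoff bound, $M=O(K+\ln(1/\gamma))$ trials produce $K$ acceptances except with probability $\gamma/2$. We stop after $M$ trials.

To implement a trial, the server draws $y$ and asks for the scalar updates $\phi(x)=\rho_x(y)/(4N\zeta)$. Then $\zeta Y\sim\mathcal N(v(y),\zeta^2)$. The server truncates $\zeta Y$ to $[0,1]$ and accepts with that probability. For $\zeta\le1$ and every $y$, the acceptance probability differs from $v(y)$ by at most $Ce^{-c/\zeta^2}$. With $\zeta^{-2}=C\ln(M/\gamma)$, all $M$ trials can be coupled with ideal trials except with probability $\gamma/2$.

Finally,
\[
\sum_t\|\phi^t(x)\|^2\le\frac{M}{N^2\zeta^2}\le\frac{CK\ln^2(K/\gamma)}{N^2}\le\mu^2\le1,
\]
so both conditions in \eqref{eq:budget} hold. \qed

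\section{Proof of Theorem~\ref{thm:lus}}

In this section $Z$ is a standard normal scalar and $\psi=\psi(\beta)$. We use $\Pr[|Z|\ge y]\le e^{-y^2/2}$ for $y\ge0$.

\subsection{Lower Bounds}

Write $V=V_0\cup\{\theta\}$, where $V_0$ is a uniform set of size $k-1$ and $\theta$ is uniform outside it. Condition on $V_0$. Let $P_0$ and $P_\theta$ be the laws of $z$ for the sets $V_0$ and $V$. We claim that every $q:\R^d\to[-1,1]$ satisfies
\begin{equation}\label{eq:tau}
\E_\theta(P_\theta q-P_0q)^2\le Cd^{-2\psi}.
\end{equation}

The density of $P_\theta$ with respect to $P_0$ is $L(z_\theta)$, where $L(y)=e^{ay-a^2/2}$. For a threshold $t$, write $L(z_\theta)-1=A_\theta+B_\theta$. Here $A_\theta$ and $B_\theta$ are the centered versions of $L(z_\theta)\mathbf 1\{z_\theta\le t\}$ and $L(z_\theta)\mathbf 1\{z_\theta>t\}$. The $A_\theta$ are i.i.d.\ and centered under $P_0$, so Bessel's inequality gives
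\[
\sum_\theta\big(P_0(qA_\theta)\big)^2\le\E\big[L(Z)^2\mathbf 1\{Z\le t\}\big]=e^{a^2}\Pr[Z\le t-2a].
\]
Also $|P_0(qB_\theta)|\le2\Pr[Z>t-a]$.

For $\beta\le1/4$, take $t=\infty$. Then $B_\theta=0$, and the sum is at most $d^{2\beta}=d^{1-2\psi}$. For $\beta>1/4$, take $t=\sqrt{2\ln d}$, which lies between $a$ and $2a$. The sum is then at most $d^{2\beta-(2\sqrt\beta-1)^2}=d^{1-2\psi}$, and $|P_0(qB_\theta)|\le d^{-\psi}$. There are at least $d/2$ values of $\theta$, so \eqref{eq:tau} follows.

Given $V$, the index $\theta$ is uniform in $V$. A successful protocol therefore has $\Pr[\theta\in\hat V]\ge1/2$. If it is run on $P_0$ instead, then $\hat V$ is independent of $\theta$ given $V_0$. In that case $\Pr[\theta\in\hat V]\le k/(d-k+1)\le1/4$ for large $d$. So the total variation between the two runs is at least $1/4$ on average over $(V_0,\theta)$. Corollary~\ref{cor:prior} and \eqref{eq:tau} give $N^2\mu^2\ge cd^{2\psi}$, which proves (a).

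For (c) we use the standard argument for local privacy \cite{djw}. Let $R$ be a $1$-private randomizer with densities $\rho_x(y)\in[1/e,e]$, as in the proof of Theorem~\ref{thm:conv}. Bound KL by $\chi^2$ and apply \eqref{eq:tau} to $x\mapsto\rho_x(y)/e$:
\[
\E_\theta\,\KL(RP_0\|RP_\theta)\le e\;\E_{y\sim R(x_0)}\E_\theta\big((P_\theta-P_0)\rho_\cdot(y)\big)^2\le Cd^{-2\psi}.
\]
Under $P_0$, the choice of randomizers does not depend on $\theta$. By the chain rule, the average KL divergence between the two runs with $K$ users is at most $CKd^{-2\psi}$. Pinsker's inequality gives $K\ge cd^{2\psi}$.

\subsection{Upper Bound}

Put $b=\min(4\beta,1)$, $t=\sqrt{2b\ln d}$ and $M=4\sqrt{\ln d}$. Then
\[
s=\lceil8d^{1-b}\rceil,\qquad \psi=\tfrac12(1-b)+(\sqrt b-\sqrt\beta)^2 .
\]
Let $z^{(s)}$ keep the $s$ coordinates of $z$ with largest magnitude. The clipped update divided by $S$ is
\[
u=\frac{z^{(s)}}{\max\big(\|z^{(s)}\|,\,M\sqrt s\big)} .
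\]
Taking $\phi=\mu u$ gives budget $\mu$. After rescaling, the server sees the sum of the users' vectors $u$ plus $\mathcal N(0,\mu^{-2}I_d)$.

\emph{Means and variances.}
Changing the sign of $z_j$ changes the sign of $u_j$ and nothing else. For $j\notin V$, this gives $\E u_j=0$. Symmetry and $\|u\|\le1$ give $\E u_j^2\le1/(d-k)$.

For $j\in V$, the sign of $z_j$ has mean $\tanh(a|z_j|)$ given all the magnitudes. Hence
\[
m_*:=\E u_j=\E\big[|u_j|\tanh(a|z_j|)\big].
\]
For large $d$ we have $a\ge1$, so $|u_j|\le\min(1,|z_j|)\le2\tanh(a|z_j|)$. It follows that $\E u_j^2\le2m_*$.

\emph{The size of $m_*$.}
The expected number of coordinates with magnitude at least $t$ is at most
\[
d^{1-b}+k\,d^{-(\sqrt b-\sqrt\beta)^2}\le2d^{1-b},
\]
because $k\le d^\psi$. By Markov's inequality, with probability at least $3/4$ fewer than $s$ coordinates other than $j$ reach magnitude $t$. With probability $1-o(1)$, none of them exceeds $M$. Independently of both events, $z_j\in[t,t+1]$ with probability $d^{-(\sqrt b-\sqrt\beta)^2-o(1)}$.

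When all three events occur and $d$ is large, coordinate $j$ is kept and $\|z^{(s)}\|\le M\sqrt s$. Then $|u_j|\ge t/(M\sqrt s)$ and $\tanh(a|z_j|)\ge1/2$. Therefore $m_*\ge d^{-\psi-o(1)}$.

\emph{Recovery.}
Take $N=\lceil C_1\ln d/(\mu m_*)\rceil\le d^{\psi+o(1)}$ for a large constant $C_1$. Since $\psi<1/2$, we have $N\le d-k$ for large $d$. By Bernstein's inequality, the Gaussian tail bound and a union bound, the following hold with probability $1-O(1/d)$:
\begin{itemize}
\item every coordinate in $V$ of the noiseless sum is at least $Nm_*/2\ge C_1\ln d/(2\mu)$;
\item every other coordinate of that sum, having variance at most $1$, is at most $C\ln d$;
\item every coordinate of the noise is at most $2\sqrt{\ln d}/\mu$ in magnitude.
\end{itemize}
For $C_1$ large enough, the $k$ largest coordinates of the noisy sum are exactly those in $V$. This proves (b). \qed

\end{document}
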